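\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Storage versus Sampling: A Lower Bound for Subsampled Sketches,\\ Met Asymptotically by the Range of SketchyCoreSVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SketchyCoreSVD finds the range of an $M\times N$ matrix by sampling $n=pN$ columns and compressing them into $k$. We prove an explicit lower bound on the worst-case excess squared Frobenius error of every rank $r$ approximation computed from $kM$ oblivious linear measurements of $nM$ entries. The leading singular vectors are assumed incoherent, with parameter $\nu>1$ on the right, and the error is averaged outside an event of probability $\delta$. Suppose that $p$ stays away from $1$, $\delta\to0$, $M\gg k\gg r+\log(1/\delta)$ and $n\gg\nu r\log(r/\delta)$. Then the best rank $r$ approximation in the range found by SketchyCoreSVD meets the bound up to a factor $1+o(1)$. For sufficiently tall matrices, so does a one-pass method. In this regime we obtain the exact trade-off between storage and sampling, including a threshold past which more storage gains nothing.
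\end{abstract}

\section{Introduction}

A sketch of a data matrix has two costs: the numbers it stores and the entries it reads. Random dimension reduction lowers the first \cite{CW,HMT,TYUC}. Sampling of rows and columns lowers the second, and can be uniform when the singular vectors are incoherent \cite{DMM,CD}.

The SketchyCoreSVD method of Bajaj, Wang and Wang \cite{BWW} lowers both. It samples a fraction $p$ of the columns and compresses them with a Gaussian map of size $k$. Its authors observe little loss of accuracy, but their bound for the computed range exceeds the optimal error by a factor of more than $6/\sqrt p$. We ask what accuracy a given pair $(k,p)$ allows, and whether a different sketch with the same two costs could do better.

Standard arguments bound the excess squared error by $O(r/k+\nu r/n)$, where $n=pN$ and $\nu$ is the incoherence parameter.\footnote{Appendix~\ref{app:prior} compares earlier bounds and credits the ideas we use.} When all entries may be read, Epperly and Webber \cite{EW} recently found the exact worst-case error of the randomized range finder and showed that no test matrix beats a Gaussian one. We know of no sharp result when both costs are limited. The answer turns out to be neither the sum nor the maximum of the two terms. In the regime of Corollary~\ref{cor}, if also $p\to0$ and $\nu\to\infty$, the optimal excess is asymptotic to
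\begin{equation}\label{eq:limit}
\frac{r}{k\,\bigl(1-\frac{\nu k}{4n}\bigr)}\quad\text{for } k\le\frac{2n}{\nu},
\qquad\qquad
\frac{\nu r}{n}\quad\text{for } k\ge\frac{2n}{\nu}.
\end{equation}
Our results cover general $p<1$ and $\nu>1$, and consist of:
\begin{itemize}
\item A non-asymptotic lower bound for all oblivious linear sketches with the given costs, and all ways of computing a rank $r$ matrix from them;
\item An upper bound for the range computed by SketchyCoreSVD, which matches the lower bound, including its constant, in the regime of Corollary~\ref{cor};
\item Two methods that attain the same error on sufficiently tall matrices at negligible extra cost. One is efficient and uses two rounds. The other uses one pass, with no claim of efficiency.
\end{itemize}

\section{Algorithms}

\subsection{Subsampled Sketches}

Let $A\in\R^{M\times N}$ and $r<\min\{M,N\}$. Fix integers $1\le k\le n<N$ and put $p=n/N$. SketchyCoreSVD finds its range as follows.
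\begin{enumerate}
\item Draw a uniformly random set $\Theta$ of $n$ column indices and a standard Gaussian $\Omega\in\R^{k\times n}$.
\item Form $Y=A^{(:,\Theta)}\Omega^*$ and an orthonormal basis $Q$ of its range.
\end{enumerate}
Thus $Y=AT$ for a test matrix $T\in\R^{N\times k}$ with $n$ nonzero rows. The final output of SketchyCoreSVD has rank at most $r$ and columns in $\range(Q)$. Among such matrices the closest to $A$ in Frobenius norm is $Q[[Q^*A]]_r$, where $[[\cdot]]_r$ denotes a best rank $r$ approximation.

The sketch $Y$ stores $kM$ numbers and reads $nM$ entries. We compare it with every linear sketch that has these costs.

\begin{definition}
A $(k,n,u)$-scheme draws, independently of $A$, a set $S$ of at most $nM$ positions and at most $kM$ linear functionals of the entries in $S$. It evaluates them on $A$. It may then evaluate $u$ more linear functionals, chosen adaptively and involving any entries. It returns a matrix of rank at most $r$. All steps are measurable and may be randomized.
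\end{definition}

SketchyCoreSVD with an $s\times s$ core is such a scheme, with $u=kN+s^2$ covering its other two sketches.

\subsection{Theoretical Guarantees}

Write $[[A]]_r=U\Sigma V^*$ and $E=A-[[A]]_r$. Throughout, $\mu>1$ and $1<\nu\le N/r$. Let $\mathcal A$ be the class of matrices of rank greater than $r$ that satisfy the incoherence assumption of \cite{BWW},
$$
\max_i\|U^{(i,:)}\|_2^2\le\frac{\mu r}{M},\qquad \max_j\|V^{(j,:)}\|_2^2\le\frac{\nu r}{N}.
$$
For $\hat A$ of rank at most $r$, the excess error is
$$
\ex(\hat A)=\frac{\|A-\hat A\|_F^2}{\|E\|_F^2}-1\ \ge 0.
$$
A sample can miss the support of $V$, so the worst-case mean of the excess can be infinite. We therefore discard the worst outcomes, of total probability $\delta$. For a random variable $X\ge0$, let
$$
\E_\delta X=\min\{\E[wX]:0\le w\le1,\ \E w\ge1-\delta\}=\int_0^\infty\bigl(\PP\{X>z\}-\delta\bigr)_+\,dz .
$$
The bounds are expressed through an effective sketch size.

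\begin{definition}
Define $n_*$ by $\frac1{n_*}=\frac1N+\nu\left(\frac1n-\frac1N\right)$, and for $0\le x\le n_*$ let
$$
\varphi(x)=x+\frac{(\nu-1)n}{\nu^2}\left(\sqrt{1-\frac xN}-\sqrt{1-\frac x{n_*}}\right)^2 .
$$
For real $k>0$, let $k_*$ be the largest $x\in[0,n_*]$ with $\varphi(x)\le k$, and put
$$
\varepsilon(k,n)=r\left(\frac1{k_*}-\frac1N\right).
$$
\end{definition}

The effective size $k_*$ increases with $k$ until $k$ reaches
$$
k_c=\varphi(n_*)=n_*\bigl(1+(1-p)(1-1/\nu)\bigr),
$$
and equals $n_*$ from then on. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
For $0\le\delta<1$, the output $\hat A$ of every $(k,n,u)$-scheme satisfies
$$
\sup_{A\in\mathcal A}\E_\delta\ex(\hat A)\ \ge\ \left[1-\frac{2}{1-p}\left(\delta+\frac{u}{Mr}+\sqrt{\frac2M}\right)\right]\varepsilon(k,n).
$$
The same bound, with $u=kr$, holds for $\hat A=Q[[Q^*A]]_r$ whenever $Q$ is an orthonormal basis of $\range(AT)$ and $T\in\R^{N\times k}$ is a random matrix, independent of $A$, with at most $n$ nonzero rows.
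\end{theorem}

\begin{remark*}
The second statement limits SketchyCoreSVD whatever its co-range and core sketches are. In the hard example, $V$ is supported near a hidden set of about $N/\nu$ columns. These columns carry strong noise, and the others carry weak noise. The strong noise penalizes sampling. The weak noise penalizes compression, which must mix the two kinds of column without knowing which is which.
\end{remark*}

The range of SketchyCoreSVD obeys an upper bound of the same form.

\begin{theorem}\label{thm:upper}
Suppose $k_0:=k-r-2\ge1$ and $0<\eta<1$. Put
$$
\delta_0=re^{-\eta^2n/(2\nu r)}+e^{-\eta^2k_0/2},
\qquad
\bar\varepsilon=\frac{N}{N-1}\cdot\frac{\varepsilon((1-\eta)k_0,n)}{(1-\eta)^2}.
$$
For every $A\in\mathcal A$, the basis $Q$ of SketchyCoreSVD satisfies $\E_{\delta_0}\ex(Q[[Q^*A]]_r)\le\bar\varepsilon$.
\end{theorem}

Forming $Q^*A$ would read the whole matrix. A number of rows that does not depend on $M$ is enough instead.

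\begin{theorem}\label{thm:rows}
In the setting of Theorem~\ref{thm:upper}, let $0<\zeta,\delta_1<1$. From $T$, $Y$ and $m$ rows of $A\in\mathcal A$ one can obtain $\hat A$ of rank at most $r$ with
$$
\E_{\delta_0+\delta_1}\ex(\hat A)\le(1+\zeta)^2\bar\varepsilon+\zeta,
$$
in either of two ways:
\begin{itemize}
\item[(a)] in polynomial time, with $m=O\bigl(k\log(k/\delta_1)+k/(\zeta^2\delta_1)\bigr)$ rows sampled after $Q$ is known;
\item[(b)] in one pass, with $m=O\bigl(\mu^2r^2\zeta^{-6}(N^2+\log(1/\delta_1))\bigr)$ rows sampled uniformly in advance, and no bound on the running time.
\end{itemize}
\end{theorem}

Both methods are $(k,n,mN)$-schemes. Together, the three theorems give the exact trade-off.

\begin{corollary}\label{cor}
Let the parameters vary so that $p$ stays bounded away from $1$, and
$$
\delta\to0,\qquad \frac{k}{r+\log(1/\delta)}\to\infty,\qquad \frac{n}{\nu r\log(r/\delta)}\to\infty,\qquad \frac Mk\to\infty .
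$$
Then the basis of SketchyCoreSVD satisfies
$$
\sup_{A\in\mathcal A}\E_\delta\ex(Q[[Q^*A]]_r)=(1+o(1))\,\varepsilon(k,n),
$$
which is asymptotically optimal among oblivious test matrices with $k$ columns and at most $n$ nonzero rows. If $M$ grows fast enough relative to the other parameters, both methods of Theorem~\ref{thm:rows} attain this value with $u=o(Mr)$, and it is asymptotically optimal among all $(k,n,u)$-schemes with $u=o(Mr)$.
\end{corollary}

\begin{remark*}
For $k\le k_c$, the equation $k=\varphi(k_*)$ reads
$$
\frac{k}{k_*}-1=\frac{(\nu-1)k_*}{n}\cdot\frac{(1-p)^2}{\bigl(\sqrt{1-k_*/N}+\sqrt{1-k_*/n_*}\bigr)^2},
$$
and the last fraction lies between $(1-p)^2/4$ and $1$. So subsampling costs a vanishing fraction of the sketch size exactly when $n\gg(\nu-1)k$. The advice in \cite{BWW} is to enlarge $k$ whenever possible. In the regime of Corollary~\ref{cor}, this improves the leading term of the worst-case error up to $k=k_c<2n_*$ and no further.

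Theorem~\ref{thm:lower} holds for all sizes, but we have not matched it when $k=O(r)$ or $n=O(\nu r\log r)$. For nearly square matrices we match it only with $Q[[Q^*A]]_r$. We do not claim that the pseudo-inverse core of \cite{BWW} attains it.
\end{remark*}

\section{Numerical Examples}

The numbers below are evaluations of our formulas. No experiments were run.

\subsection{The Trade-off Curve}

As $p\to0$ and $\nu\to\infty$, we have $n_*\sim n/\nu$ and $\varphi(x)\sim2n_*(1-\sqrt{1-x/n_*})$, which gives \eqref{eq:limit}. For a target excess $\epsilon$, write $k=\alpha r/\epsilon$ and $n=\beta\nu r/\epsilon$. By \eqref{eq:limit} we need $\alpha>1$, and the least $\beta$ is $\alpha^2/(4(\alpha-1))$ for $\alpha\le2$ and $1$ for $\alpha\ge2$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
storage $\alpha$ & 1.05 & 1.1 & 1.25 & 1.5 & $\ge2$\\\hline
sampling $\beta$ & 5.51 & 3.03 & 1.56 & 1.13 & 1\\\hline
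\end{tabular}
\end{center}
Reading the fewest possible entries thus takes twice the least possible storage. Approaching the least storage makes $\beta$ diverge.

\subsection{The Parameters of SketchyCoreSVD}

The next table uses the parameters reported for the four main datasets of \cite{BWW}. They lie outside the regime of Corollary~\ref{cor}, so we use them only in the lower bound.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
 & $N$ & $r$ & $p$ & $\nu$ & $k$ & $k_*$ & $k_c$\\\hline
Yale Face & 640 & 20 & 0.4 & 2.71 & 81 & 75.5 & 174\\
Cardiac MRI & 160 & 5 & 0.4 & 2.15 & 21 & 20.0 & 50\\
BR1003 & 783090 & 6 & 0.08 & 32.84 & 25 & 24.9 & 3913\\
Video & 2200 & 25 & 0.2 & 14.02 & 101 & 38.5 & 67\\\hline
\end{tabular}
\end{center}
For the Video parameters, $M=518400$. With $\delta=0.01$, Theorem~\ref{thm:lower} gives a worst-case excess above $0.6$ for every test matrix with these costs. An unsampled Gaussian sketch has mean excess at most $r/(k-r-1)=1/3$ \cite{HMT,BDM}. This compares worst cases over $\mathcal A$, and says nothing about the dataset itself.

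\appendix

\section{Earlier Bounds for Sketches}\label{app:prior}

\textbf{Storage alone.} Clarkson and Woodruff \cite{CW} show that one-pass approximation with excess $\epsilon$ needs $\Omega(Mr/\epsilon)$ bits. Epperly and Webber \cite[Theorems 3.2 and 3.3]{EW} determine the minimax mean squared error of $QQ^*A$ over test matrices. Their result is exact at finite sizes. It does not limit the entries read, assume incoherence, or cover general linear sketches.

\textbf{Sampling alone.} Under incoherence, uniform sampling is a form of the leverage score sampling of \cite{DMM}, which gives relative error bounds. Spectral norm bounds for uniformly sampled rows and columns appear in \cite{CD}.

\textbf{Both.} Theorem 1 of \cite{BWW} is a tail bound in which $\|A-QQ^*A\|_F/\|E\|_F$ is of order $p^{-1/2}$. Theorem~\ref{thm:upper} bounds a trimmed mean, and in the regime of Corollary~\ref{cor} the corresponding factor tends to $1$ however small $p$ is.

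\textbf{Methods.} Sending the leading singular values to infinity follows \cite{WC,EW}. Lemma~\ref{lem:block} combines a low rank update with Jensen's inequality for leverage scores, as Mourtada \cite{Mou} does for least squares. It is related to the study of random subsets of frames in \cite{HZG}. Identity \eqref{eq:struct} is the standard structural bound \cite{HMT,BDM}. Lemma~\ref{lem:gauss} is a one-sided version of a formula in \cite{DLLM}, without the stable rank assumption made there. Theorem~\ref{thm:rows}(a) uses the sampled regression of \cite{DMM}, and part (b) uses a trimmed subspace estimator of the kind studied in \cite{Mar}.

\section{Proof of Theorem 1}

We need three lemmas. The first collects properties of $k_*$. Put $\gamma=1/n-1/N$, and for $0\le x\le n_*$ and $0\le h\le\nu$ let
$$
a(x,h)=\sqrt{1-x/N-xh\gamma},\qquad f(x)=\tfrac1\nu\,a(x,\nu)+\bigl(1-\tfrac1\nu\bigr)a(x,0).
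$$

\begin{lemma}\label{lem:kstar}
Let $0<k\le n$ be real.
\begin{itemize}
\item[(i)] $f(k_*)\ge\sqrt{1-k/n}$, with equality if $k\le k_c$.
\item[(ii)] If $h\in[0,\nu]$ is random with mean $1$, then $\E\,a(x,h)\ge f(x)$ and $\E\,a(x,h)^2=1-x/n$.
\item[(iii)] $\varepsilon(k,n)$ is nondecreasing in $\nu$.
\item[(iv)] $\varepsilon(\lambda k,n)\le\bigl(1+\frac{1/\lambda-1}{1-p}\bigr)\varepsilon(k,n)$ for $0<\lambda\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
The concave function $a(x,\cdot)$ lies above its chord, and its square is affine. This gives (ii). For $h\in\{0,\nu\}$ with mean $1$, the variable $a(x,h)$ has mean $f(x)$ and variance $(\varphi(x)-x)/n$. Hence $\varphi=n(1-f^2)$. So $\varphi$ is strictly increasing, and (i) follows.

For $\nu\le\nu'$, apply (ii) with parameter $\nu'$ to this two-point variable. It shows that $f$ does not increase with $\nu$. Neither does $n_*$, which proves (iii).

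Finally, $f^2$ is an affine function plus a positive multiple of a geometric mean of affine functions. So $\varphi$ is convex, and $\varphi(0)=0$ gives $\varphi(\lambda k_*)\le\lambda k$. Thus $\varepsilon(\lambda k,n)\le\varepsilon(k,n)+(1/\lambda-1)r/k_*$. Since $k_*\le n$, we have $r/k_*\le\varepsilon(k,n)/(1-p)$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $A$ have singular values $\sigma_i$ with $\sigma_{r+1}>0$, and let $L=[[A]]_r$. If $\hat A$ has rank at most $r$, then
$$
\|A-\hat A\|_F^2-\|E\|_F^2\ge(1-\sigma_{r+1}/\sigma_r)\,\|L-\hat A\|_F^2 .
$$
\end{lemma}
\begin{proof}
The left side equals $\|L-\hat A\|_F^2-2\langle E,\hat A\rangle$. For $\theta=\sigma_r/\sigma_{r+1}$, the matrix $L$ is still a best rank $r$ approximation of $L+\theta E$. Hence $2\theta\langle E,\hat A\rangle\le\|L-\hat A\|_F^2$.
\end{proof}

The third lemma is where the two costs interact. Identify $\R^{M\times N}$ with $\R^{MN}$. Fix a set $S$ of exactly $nM$ positions. Fix a matrix $\mathcal T$ with $MN$ rows, zero outside $S$, and at most $kM$ linearly independent columns.

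Let $0<d_0\le d_1$. For $J\subset\{1,\dots,N\}$, let $\mathcal D_J$ be the diagonal matrix with entry $d_1$ at positions in the columns $J$, and $d_0$ elsewhere. Let $H(J)$ be the orthogonal projector onto $\range(\mathcal D_J^{1/2}\mathcal T)$. Let $H_j(J)$ be its diagonal block on the positions of $S$ in column $j$.

\begin{lemma}\label{lem:block}
Let $J$ be uniformly random of size $\ell$, where $2\le\ell\le N$. Put $\rho=(\ell-1)/N$ and
$$
\bar x=\frac1{nM}\sum_{j=1}^N\E\bigl[\tr H_j(J)\mid j\in J\bigr],\qquad \psi(x)=\frac{d_0x}{d_0x+d_1(1-x)} .
$$
Then $\bar x\le1$ and $\rho\bar x+(1-\rho)\psi(\bar x)\le k/n$.
\end{lemma}

Its proof is in Section~\ref{sec:block}. We turn to the theorem.

\medskip
\textbf{The hard matrices.} Let $\ell=\lfloor N/\nu\rfloor+1$ and $\rho=(\ell-1)/N$. Then $r<\ell\le N$ and $N/\ell<\nu\le1/\rho$. By the Schur--Horn theorem, there are matrices of sizes $M\times r$ and $\ell\times r$ with orthonormal columns and rows of equal norm. Call the first $U_0$. Draw $J$ uniformly of size $\ell$. Form $V_0\in\R^{N\times r}$ by placing the rows of the second in the positions $J$, with independent random signs, and zeros elsewhere.

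Let $G\in\R^{M\times r}$ be standard Gaussian. Let $W\in\R^{M\times N}$ have independent centered Gaussian entries, of variance $d_1$ in the columns $J$ and $d_0$ elsewhere. For $t^2>d_1$, set
$$
Z=t^2U_0+tG,\qquad W_\perp=W(I-V_0V_0^*),\qquad A=ZV_0^*+W_\perp .
$$
We choose $d_0,d_1$ at the end. For now, let $x_1\in(0,1]$ be any number such that $\bar x\le x_1$ for all $S$ and $\mathcal T$, and put $\bar z=px_1$. We allow the scheme to know $J$ and $V_0$ once it has drawn $S$ and $\mathcal T$.

\medskip
\textbf{Conditional covariance of $Z$.} Fix the randomness of the scheme. Enlarge $S$ to size $nM$, and let the columns of $\mathcal T$ be a basis for the span of the oblivious functionals. Let $\mathcal V$ be the isometry $Z\mapsto ZV_0^*$. Then $\mathcal D_J\mathcal V=d_1\mathcal V$. Given $J$ and $V_0$, the matrix $A$ is Gaussian with covariance
$$
\mathcal D_J^{1/2}(I+\lambda\mathcal V\mathcal V^*)\mathcal D_J^{1/2},\qquad \lambda=t^2/d_1-1 .
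$$
Let $\mathcal B$ be an orthonormal basis of $\range(\mathcal D_J^{1/2}\mathcal T)$. The measurements are equivalent to $\mathcal B^*\mathcal D_J^{-1/2}A$. This vector has covariance $I+\lambda\mathcal B^*\mathcal V\mathcal V^*\mathcal B$, and its cross-covariance with $Z$ is $t^2d_1^{-1/2}\mathcal B^*\mathcal V$. With $\mathcal F=\mathcal V^*H(J)\mathcal V$, the conditional covariance of $Z$ is therefore
$$
\mathcal C=t^2I-\frac{t^4}{d_1}\mathcal F(I+\lambda\mathcal F)^{-1}=c_t(\mathcal F),\qquad c_t(z)=\frac{t^2(1-z)}{1+\lambda z}.
$$
The matrix $\mathcal F$ has order $Mr$ and eigenvalues in $[0,1]$. Averaged over the signs, $V_0V_0^*$ is $r/\ell$ times the coordinate projector on $J$. Since $H(J)$ does not depend on the signs,
$$
\E\tr\mathcal F=\frac r\ell\,\E\sum_{j\in J}\tr H_j(J)=\frac r\ell\cdot\frac\ell N\cdot nM\bar x\le Mr\bar z .
$$
The function $c_t$ is convex and decreasing on $[0,1]$. Let $b_t$ be the value at $0$ of its tangent line at $\bar z$. Then $\min\{c_t,b_t\}$ lies above that line on $[0,1]$. Applying the minimum to eigenvalues, we get
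$$
\E\tr\min\{\mathcal C,b_t\}\ge Mr\,c_t(\bar z).
$$

Each adaptive functional is fixed given the earlier answers. So it leaves the conditional law Gaussian, and subtracts from the covariance of $Z$ a positive semidefinite matrix of rank at most one. By eigenvalue interlacing, the final covariance $\mathcal C'$ satisfies
$$
\E\tr\min\{\mathcal C',b_t\}\ge Mr\,c_t(\bar z)-ub_t .
$$

\textbf{Bound for the error in $Z$.} Put $X=\|Z-\hat AV_0\|_F^2/(Mr)$. Anderson's inequality \cite{And} says that, among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence, conditionally on all that the scheme knows, $X$ stochastically dominates
$$
X_0=\frac{g^*\min\{\mathcal C',b_t\}\,g}{Mr},
$$
where $g\in\R^{Mr}$ is standard Gaussian. Also $(X_0-b_t)_+\le b_t(\|g\|_2^2/(Mr)-1)_+$. The positive part of a centered variable has mean at most half its standard deviation. Therefore
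\begin{equation}\label{eq:X}
\E\min\{X,b_t\}\ge c_t(\bar z)-b_t\left(\frac u{Mr}+\frac1{\sqrt{2M}}\right).
\end{equation}

For the second statement of the theorem, note that $AT$ consists of $kM$ functionals of at most $nM$ entries. Moreover $\|Z-\hat AV_0\|_F\ge\|Z-QQ^*Z\|_F$, and $Q^*Z=Q^*AV_0$ takes at most $kr$ further functionals. So \eqref{eq:X} holds with $u=kr$, and the rest of the proof applies unchanged.

\medskip
\textbf{Bound for the excess.} Let $\tau=N(\rho d_1+(1-\rho)d_0)$ and $\omega=\|W_\perp\|_F^2/(M\tau)$. Given $J$ and $V_0$, the rows of $W_\perp$ are independent Gaussian vectors whose covariance has trace $(\ell-r)d_1+(N-\ell)d_0\le\tau$. So $\omega$ has conditional mean at most $1$ and conditional variance at most $2/M$. Thus $\E(\omega-1)_+\le1/\sqrt{2M}$.

Now let $t\to\infty$ with everything else fixed. Since $A/t^2\to U_0V_0^*$, we have $UU^*\to U_0U_0^*$ and $VV^*\to V_0V_0^*$. The limits have incoherence parameters $1<\mu$ and $N/\ell<\nu$, and $A$ has full rank almost surely. Hence $\PP\{A\in\mathcal A\}\to1$.

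Since $\|E\|_F\le\|W_\perp\|_F$, we also have $\sigma_{r+1}/\sigma_r\to0$ and $EV_0=E(I-VV^*)V_0\to0$. As $[[A]]_rV_0=Z-EV_0$, Lemma~\ref{lem:gap} gives
$$
\frac\tau r\ex(\hat A)\ge(1-o(1))\,\frac{\bigl(\sqrt X-o(1)\bigr)_+^2}{\omega},
$$
where the $o(1)$ terms do not depend on $\hat A$. The constants have the limits
$$
c_t(\bar z)\to c:=d_1(1/\bar z-1),\qquad b_t\to b:=d_1(2/\bar z-1)\le\frac{2c}{1-p}.
$$
We use $\min\{y/\omega,b_t\}\ge\min\{y,b_t\}-b_t(\omega-1)_+$ for $y\ge0$, together with \eqref{eq:X} and bounded convergence. This gives
$$
\E\Bigl[1_{\{A\in\mathcal A\}}\min\bigl\{\tfrac\tau r\ex(\hat A),b_t\bigr\}\Bigr]\ge c-b\left(\frac u{Mr}+\sqrt{\frac2M}\right)-o(1).
$$
Every $\xi\ge0$ satisfies $\E_\delta\xi\ge\E\min\{\xi,b_t\}-b_t\delta$. Applying this for each fixed $A\in\mathcal A$, we obtain
\begin{equation}\label{eq:generic}
\sup_{A\in\mathcal A}\E_\delta\ex(\hat A)\ge\left[1-\frac2{1-p}\left(\delta+\frac u{Mr}+\sqrt{\frac2M}\right)\right]\frac{rc}\tau .
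\end{equation}

\textbf{Choice of the noise levels.} We may assume that the bracket is positive. By Lemma~\ref{lem:kstar}(iii), it suffices to reach $\varepsilon(k,n)$ computed with $1/\rho$ in place of $\nu$. Let $n_*$, $k_*$ and $k_c$ now refer to that value.

If $k\ge k_c$, take $x_1=1$ and $d_1=1$, and let $d_0\to0$. Then $rc/\tau\to r\gamma/\rho=r(1/n_*-1/N)$, as required.

If $k<k_c$, put $a_1=\sqrt{1-k_*/n_*}$ and $a_0=\sqrt{1-k_*/N}$. By Lemma~\ref{lem:kstar}(i),
$$
\theta:=\rho a_1+(1-\rho)a_0=\sqrt{1-k/n}.
$$
For $i=0,1$, set $y_i=\theta a_i\in(0,1)$, $x_i=1-y_i$ and $d_i=x_i/y_i$. Then $d_0\le d_1$, $\psi(x_1)=x_0$ and $\rho x_1+(1-\rho)x_0=k/n$. Since $\psi$ is increasing, Lemma~\ref{lem:block} gives $\bar x\le x_1$. Next, $\rho a_1^2/y_1+(1-\rho)a_0^2/y_0=1$, so
$$
\frac\tau N=\frac\rho{y_1}+\frac{1-\rho}{y_0}-1
=k_*\left(\frac\rho{n_*y_1}+\frac{1-\rho}{Ny_0}\right)
=k_*\left(\frac\gamma{y_1}+\frac{\tau/N+1}N\right).
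$$
Rearranging,
$$
\tau\left(\frac1{k_*}-\frac1N\right)=\frac{1/p-1}{y_1}+1=d_1\left(\frac1{px_1}-1\right)=c .
$$
Hence $rc/\tau=\varepsilon(k,n)$, and \eqref{eq:generic} proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{sec:block}

The blocks $H_j(J)$ have $nM$ eigenvalues in total, all in $[0,1]$. Thus $\bar x\le1$. Let $\mathcal T_j$ consist of the rows of $\mathcal T$ at the positions of $S$ in column $j$, and let $K(J)=\mathcal T^*\mathcal D_J\mathcal T$. Then
$$
H_j(J)=d\,\mathcal T_jK(J)^{-1}\mathcal T_j^*,
$$
where $d=d_1$ if $j\in J$ and $d=d_0$ otherwise. Draw $J'$ uniformly of size $\ell-1$, so that $\PP\{j\in J'\}=\rho$.

Given $j\in J'$, add a uniformly random new index to $J'$. The result has the law of $J$ given $j\in J$. Adding the index increases $K$, and so decreases $H_j$. Hence
$$
\E[\tr H_j(J')\mid j\in J']\ge\E[\tr H_j(J)\mid j\in J].
$$

Given $j\notin J'$, the set $J=J'\cup\{j\}$ has that same law, and $K(J')=K(J)-(d_1-d_0)\mathcal T_j^*\mathcal T_j$. The Woodbury formula gives
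$$
H_j(J')=d_0H_j(J)\bigl(d_1I-(d_1-d_0)H_j(J)\bigr)^{-1}=\psi(H_j(J)).
$$
Since $d_0\le d_1$, the function $\psi$ is convex on $[0,1]$. Jensen's inequality over all $nM$ eigenvalues now yields
$$
kM\ge\E\tr H(J')=\sum_j\E\tr H_j(J')\ge nM\bigl(\rho\bar x+(1-\rho)\psi(\bar x)\bigr).
$$
This proves the lemma. \qed

\section{Proof of Theorem 2}

We use one estimate for the Gaussian range finder, proved in Section~\ref{sec:gauss}.

\begin{lemma}\label{lem:gauss}
Let $F$ be a fixed matrix and $G$ a standard Gaussian matrix with $j\ge3$ columns. Let $P$ be the orthogonal projector onto $\range(FG)$, and put $g=\E\|(I-P)F\|_F^2/(j-1)$. If $g>0$, then
$$
\tr\bigl[F^*F(F^*F+gI)^{-1}\bigr]\ge j-2 .
$$
\end{lemma}

Let $V\in\R^{N\times r}$ have orthonormal columns, and let
$$
\mathcal R=\{B\in\R^{N\times r}:\range(B)\subset\range(T),\ V^*B=I\}.
$$
For $B\in\mathcal R$, the matrix $ABV^*$ has rank at most $r$ and columns in $\range(Y)$. With $E=A(I-VV^*)$, we have $A-ABV^*=E-EBV^*$, so
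\begin{equation}\label{eq:struct}
\|A-ABV^*\|_F^2=\|E\|_F^2+\|EB\|_F^2 .
\end{equation}
Theorem~\ref{thm:upper} thus follows from the next lemma, applied to the leading right singular vectors.

\begin{lemma}\label{lem:main}
Suppose $\max_i\|V^{(i,:)}\|_2^2\le\nu r/N$. There is an event $\mathcal G$ of probability at least $1-\delta_0$, determined by $V$ and $\Theta$, on which $\mathcal R$ is almost surely nonempty, such that every $E$ with $EV=0$ satisfies
$$
\E\Bigl[1_{\mathcal G}\min_{B\in\mathcal R}\|EB\|_F^2\Bigr]\le\bar\varepsilon\,\|E\|_F^2 .
$$
\end{lemma}

\begin{proof}
Write $V_\Theta=V^{(\Theta,:)}$, $E_\Theta=E^{(:,\Theta)}$ and $\Gamma=V_\Theta^*V_\Theta$. Let $s_i=\|E^{(:,i)}\|_2^2$ and $h_i=(N/r)\|V^{(i,:)}\|_2^2$. The $h_i$ lie in $[0,\nu]$ and have average $1$. In this proof $k_*$ is the effective size of $k'=(1-\eta)k_0$. Set
$$
\theta=\sqrt{1-k'/n}>0,\qquad a_i=a(k_*,h_i),\qquad y_i=\theta a_i\in[0,1].
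$$

\textbf{The event $\mathcal G$.} By Lemma~\ref{lem:kstar}(i) and (ii),
$$
\E\sum_{i\in\Theta}(1-y_i)^2\le n\bigl(1-2\theta^2+\theta^2(1-k_*/n)\bigr)=k'-\theta^2k_* .
$$
Let $\mathcal G$ be the event that
$$
\Gamma\succeq(1-\eta)pI\qquad\text{and}\qquad\sum_{i\in\Theta}(1-y_i)^2\le k_0-\theta^2k_* .
$$
The first condition fails with probability at most $re^{-\eta^2n/(2\nu r)}$, by the matrix Chernoff bound without replacement \cite[Theorem 2.2]{Tro}. For the second we use Bernstein's inequality: a sum of $[0,1]$ variables with mean $v$ exceeds $v+z$ with probability at most $\exp(-z^2/(2v+2z/3))$. This also holds without replacement, by \cite[Theorem 4]{Hoe}. With $v\le k'$ and $z=\eta k_0$, the bound is at most $e^{-\eta^2k_0/2}$.

\medskip
\textbf{Decomposition.} Fix $\Theta$ for which $\mathcal G$ holds. Complete $W_1=V_\Theta\Gamma^{-1/2}$ to an orthogonal matrix $[W_1\ W_2]$. Then $\Omega_1=W_1^*\Omega^*$ and $\Omega_2=W_2^*\Omega^*$ are independent standard Gaussian matrices. Let $O\in\R^{k\times(k-r)}$ be an orthonormal basis of $\ker\Omega_1$, and let $F=E_\Theta W_2$. For every $C$, the matrix $B=T(\Omega_1^\dagger\Gamma^{-1/2}+OC)$ lies in $\mathcal R$, and
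$$
EB=E_\Theta V_\Theta\Gamma^{-1}+F\Omega_2\Omega_1^\dagger\Gamma^{-1/2}+F\Omega_2OC .
$$
Let $P$ project onto $\range(F\Omega_2O)$. Choose $C$ so that the last two terms add up to $(I-P)F\Omega_2\Omega_1^\dagger\Gamma^{-1/2}$.

Given $\Omega_1$, the matrix $\Omega_2O$ is standard Gaussian and independent of the centered Gaussian matrix $\Omega_2\Omega_1^\dagger$. Also $\E(\Omega_1\Omega_1^*)^{-1}=I/(k-r-1)$. Therefore
$$
\E_\Omega\|EB\|_F^2=\underbrace{\|E_\Theta V_\Theta\Gamma^{-1}\|_F^2}_{T_1}+\underbrace{g\tr\Gamma^{-1}}_{T_2},
$$
where $g$ is as in Lemma~\ref{lem:gauss} with $j=k-r$.

\medskip
\textbf{Bound for $T_1$.} The matrices $E^{(:,i)}V^{(i,:)}$ sum to $EV=0$, and $E_\Theta V_\Theta$ is their sum over $\Theta$. The variance formula for sampling without replacement gives
$$
\E\|E_\Theta V_\Theta\|_F^2=\frac{N}{N-1}\,p(1-p)\sum_i\frac{rh_i}{N}s_i .
$$
Hence
\begin{equation}\label{eq:T1}
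\E[1_{\mathcal G}T_1]\le\frac N{N-1}\cdot\frac r{(1-\eta)^2}\sum_i\gamma h_is_i .
\end{equation}

\textbf{Bound for $T_2$.} Suppose $g>0$. The singular values of $F$ are at most those of $E_\Theta$, and $x/(x+g)$ is increasing and concave. So Lemma~\ref{lem:gauss} gives
$$
k_0\le\tr\bigl[E_\Theta^*E_\Theta(E_\Theta^*E_\Theta+gI)^{-1}\bigr]\le\sum_{i\in\Theta}\frac{s_i}{s_i+g}\le\sum_{i\in\Theta}\left((1-y_i)^2+\frac{y_i^2s_i}g\right).
$$
The last step uses $s/(s+g)=\min_y\{(1-y)^2+y^2s/g\}$. On $\mathcal G$ it follows that $g\le\sum_{i\in\Theta}a_i^2s_i/k_*$, which is also true if $g=0$. Since $\tr\Gamma^{-1}\le r/((1-\eta)p)$,
\begin{equation}\label{eq:T2}
\E[1_{\mathcal G}T_2]\le\frac r{1-\eta}\sum_i\frac{a_i^2s_i}{k_*}=\frac r{1-\eta}\sum_i\left(\frac1{k_*}-\frac1N-\gamma h_i\right)s_i .
\end{equation}
The summands in \eqref{eq:T2} are nonnegative, so we may raise its prefactor to that of \eqref{eq:T1}. When the two bounds are added, the terms $\gamma h_is_i$ cancel and leave $\bar\varepsilon\sum_is_i=\bar\varepsilon\|E\|_F^2$.
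\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{sec:gauss}

By the SVD and rotation invariance, we may take $F=\Lambda^{1/2}$ with $\Lambda=\operatorname{diag}(\lambda_i)$ positive definite. Its order exceeds $j$, because $g>0$. Put
$$
\bar P=I-P,\qquad C=\bar P\Lambda\bar P,\qquad R=\tr C=\sum_i\lambda_i\bar P_{ii},
$$
so that $\E R=(j-1)g$.

Fix $i$, and let $O_l=e_ie_l^*-e_le_i^*$. We have $e^{t\Lambda O_l}\Lambda^{1/2}=\Lambda^{1/2}e^{t\Lambda^{1/2}O_l\Lambda^{1/2}}$, and the last factor is orthogonal. So applying $e^{t\Lambda O_l}$ to $\range(P)$ preserves the law of $P$. Let $\partial_l$ be the derivative along this flow at $t=0$. The Grassmannian is compact, so $\E\,\partial_l\chi(P)=0$ for every smooth function $\chi$. We have
$$
\partial_lP=\bar P\Lambda O_lP-PO_l\Lambda\bar P,
$$
and therefore
$$
\sum_l\partial_lP_{il}=j\lambda_i\bar P_{ii}-(\bar P\Lambda P)_{ii}-P_{ii}R=\bigl((j-1)\lambda_i+R\bigr)\bar P_{ii}-R+C_{ii}.
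$$
With $K=P\Lambda\bar P\Lambda$, we also have $\partial_lR=-2(K_{li}-K_{il})$. Since $PK-KP=K\bar P=\Lambda C-C^2$,
$$
\sum_lP_{il}\,\partial_lR=-2\bigl(\lambda_iC_{ii}-(C^2)_{ii}\bigr).
$$
Let $w=1/((j-1)\lambda_i+R)$. The identity $\sum_l\E\,\partial_l(wP_{il})=0$ now reads
$$
\E\bar P_{ii}=\E\bigl[wR-wC_{ii}-2w^2\lambda_iC_{ii}+2w^2(C^2)_{ii}\bigr].
$$
As $C^2\preceq RC$ and $wR\le1$, the right side is at most $\E[wR]+\E[wC_{ii}]$. Jensen's inequality gives $\E[wR]\le g/(\lambda_i+g)$, and $\lambda_iw\le1/(j-1)$. Multiplying by $\lambda_i$ and summing over $i$,
$$
(j-1)g\le\sum_i\frac{\lambda_ig}{\lambda_i+g}+g .
$$
Dividing by $g$ proves the lemma. \qed

\section{Proof of Theorem 3}

For part (b), the matrix $B$ has to be chosen without knowing the residual. The following lemma allows this.

\begin{lemma}\label{lem:oblivious}
In Lemma~\ref{lem:main}, one can choose $B\in\mathcal R$ as a function of $V$ and $T$ alone so that $\E[1_{\mathcal G}\|EB\|_F^2]\le(1+\zeta)\bar\varepsilon\|E\|_F^2$ for every $E$ with $EV=0$.
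\end{lemma}
\begin{proof}
Let $V_\perp$ be an orthonormal complement of $V$. For each rational positive definite $K$ of order $N-r$, let $B_K$ minimize $\|K^{1/2}V_\perp^*B\|_F$ over $\mathcal R$. Put $S_K=\E[1_{\mathcal G}V_\perp^*B_KB_K^*V_\perp]$. By Lemma~\ref{lem:main}, $S_K$ is finite and $\tr(KS_K)\le\bar\varepsilon\tr K$.

Suppose the convex hull of the $S_K$ misses the open convex set $\{S:S\prec(1+\zeta)\bar\varepsilon I\}$. Separation gives a nonzero $K_0\succeq0$ with $\tr(K_0S_K)\ge(1+\zeta)\bar\varepsilon\tr K_0$ for all $K$. But $\tr(K_0S_K)\le\bar\varepsilon\tr K$ for rational $K\succ K_0$, a contradiction when $K$ is close to $K_0$.

So some finite rational convex combination satisfies $\sum_i\theta_iS_{K_i}\prec(1+\zeta)\bar\varepsilon I$. Take the first in a fixed enumeration, and set $B=\sum_i\theta_iB_{K_i}$. This lies in the affine set $\mathcal R$, and convexity of the squared norm gives the bound.
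\end{proof}

\textbf{Part (a).} Given $Q$, sample $m$ row indices independently, with probabilities $\pi_i$ proportional to $\|Q^{(i,:)}\|_2^2$. Let $D$ select these rows and scale row $i$ by $(m\pi_i)^{-1/2}$. Return
$$
\hat A=Q[[C]]_r,\qquad C=(DQ)^\dagger DA .
$$
Let $R=A-QQ^*A$. The matrix Chernoff bound \cite{Tro2} gives $Q^*D^*DQ\succeq I/2$ except with probability $ke^{-m/(8k)}$. In that case $C-Q^*A=(Q^*D^*DQ)^{-1}Q^*D^*DR$. Since $Q^*R=0$, we have $\E\|Q^*D^*DR\|_F^2\le(k/m)\|R\|_F^2$. By Markov's inequality, the stated $m$ ensures $\|C-Q^*A\|_F\le(\zeta/8)\|R\|_F$ with probability at least $1-\delta_1$.

By the triangle inequality,
$$
\|Q^*A-[[C]]_r\|_F\le\|Q^*A-[[Q^*A]]_r\|_F+2\|C-Q^*A\|_F .
$$
Hence $\|A-\hat A\|_F\le(1+\zeta/4)\|A-Q[[Q^*A]]_r\|_F$ on that event. So $\ex(\hat A)\le\zeta+(1+\zeta)\ex(Q[[Q^*A]]_r)$, and \eqref{eq:struct} with Lemma~\ref{lem:main} completes part (a).

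\medskip
\textbf{Part (b).} Put $\alpha=\zeta^2/(200\mu r)$ and $\xi=\zeta\alpha/10$. Sample $m$ rows uniformly with replacement, independently of $T$. Let $a$ denote a uniformly random row of $A$, and $\hat a$ a uniformly random member of the sample. For $W\in\R^{N\times r}$ with orthonormal columns, let $q_W(a)=\|a(I-WW^*)\|_2^2$. Let $\tilde V$ minimize $\E_\alpha q_W(\hat a)$ over the compact set of such $W$ whose squared row norms are at most $\nu r/N$. Return
$$
\hat A=AB\tilde V^*,
$$
with $B$ chosen for $\tilde V$ by Lemma~\ref{lem:oblivious}. The product $AB$ is determined by $Y$ and $T$.

We first bound $\tilde E=A(I-\tilde V\tilde V^*)$. The sets $\{a:q_W(a)>z\}$ are halfspaces in $a^*a$, so their VC dimension is at most $N^2+1$. For a class of VC dimension $d$, a sample of size $O((d+\log(1/\delta_1))/\xi^2)$ estimates all probabilities within $\xi$, except with probability $\delta_1$ \cite{LLS}. Fix a sample for which this holds. The integral formula for the trimmed mean gives
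$$
\E_{\alpha+\xi}\,q_{\tilde V}(a)\le\E_\alpha\,q_{\tilde V}(\hat a)\le\E_\alpha\,q_V(\hat a)\le\E_{\alpha-\xi}\,q_V(a)\le\E_{\alpha+\xi}\,q_V(a)+\frac{2\xi}{\alpha-\xi}\cdot\frac{\|E\|_F^2}M .
$$
In the last step the integrands differ by at most $2\xi$, and by Markov's inequality both vanish for $z>\|E\|_F^2/(M(\alpha-\xi))$.

Let the row weights $w_i\in[0,1]$, with average $1-\alpha-\xi$, attain the leftmost term. Then
$$
\sum_iw_i\|\tilde E^{(i,:)}\|_2^2\le\sum_iw_i\|E^{(i,:)}\|_2^2+\frac{2\zeta}9\|E\|_F^2 .
$$
For the remaining weights $1-w_i$, use $\tilde E=E(I-\tilde V\tilde V^*)+UU^*\tilde E$. The rows of the first term are no longer than those of $E$. Incoherence bounds the second:
$$
\sum_i(1-w_i)\|(UU^*\tilde E)^{(i,:)}\|_2^2\le2\alpha\mu r\|\tilde E\|_F^2=\frac{\zeta^2}{100}\|\tilde E\|_F^2 .
$$
Minkowski's inequality now gives
$$
\|\tilde E\|_F\le\sqrt{1+2\zeta/9}\,\|E\|_F+\frac\zeta{10}\|\tilde E\|_F,
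\qquad\text{so}\qquad
\|\tilde E\|_F^2\le(1+\zeta)\|E\|_F^2 .
$$
By \eqref{eq:struct} for $\tilde V$, we have $\ex(\hat A)\le\zeta+\|\tilde EB\|_F^2/\|E\|_F^2$. Since $\tilde V$ is independent of $T$, Lemma~\ref{lem:oblivious} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

The assumptions let us take $\eta\to0$ slowly enough that $\delta_0\le\delta/2$. Then $(1-\eta)k_0/k\to1$, so Lemma~\ref{lem:kstar}(iv) gives $\bar\varepsilon\le(1+o(1))\varepsilon(k,n)$. Theorem~\ref{thm:upper} and the second statement of Theorem~\ref{thm:lower}, where $u/(Mr)=k/M\to0$, prove the first claim.

For the second, apply Theorem~\ref{thm:rows} with $\delta_1=\delta/2$ and $\zeta=\eta\min\{1,\varepsilon(k,n)\}$. The resulting $m$ does not depend on $M$, so $mN=o(Mr)$ when $M$ grows fast enough. The first statement of Theorem~\ref{thm:lower} gives the matching lower bound. \qed

\end{document}
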